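# How Much Can Be Gained over Expander Graphs in Compressive Sensing of Two-Level Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract—** A two-level signal of dimension $n$ has at most $k$ significant entries, with magnitudes in $[1-\Delta,1+\Delta]$, and its other entries have magnitude at most $\lambda$. Xu and Hassibi showed that expander graphs recover the positions and signs of the significant entries in time $O(n)$. We bound how much any other non-adaptive linear measurements can gain. Fix $0<\alpha\le\lambda\le1/100$ and $0\le\Delta\le1/100$, let $k=\lfloor\alpha n\rfloor$ with $n$ large, and put $\kappa=\log(1/\alpha)/\log(2\lambda/\alpha)$. We prove that every real matrix that works for all such signals, with any decoder, has $\Omega\big((\Delta+\lambda\kappa/\log^3(3\kappa))n\big)$ rows. A pair of expanders attains $O((\Delta+\lambda\kappa)n)$ rows with linear-time recovery. The two bounds differ by a factor $O((\log\log(1/\alpha))^3)$. For $\Delta\le\lambda\le\alpha\le1/100$ we find the optimum up to a constant factor. At $\lambda=\alpha$ it is $\Theta(\lambda n\kappa/\log\kappa)$, so some logarithmic loss in the lower bound is unavoidable.

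## I. INTRODUCTION

Compressive sensing recovers a sparse vector from few linear measurements [1], [2]. Xu and Hassibi [3] showed that the adjacency matrix of an expander graph permits recovery in linear time, for every signal, even when the sparsity $k$ is proportional to the dimension $n$. They also treated approximately sparse signals through a two-level model, with tail level $\lambda$ and spread $\Delta$. Their algorithm finds all significant positions and signs when $\lambda$ and $\Delta$ are below a constant times $1/d$, where $d$ is the right degree. This tolerance holds in every entry at once and does not shrink as $n$ grows.

The tolerance has a price. A graph with left degree $c$ has $cn/d$ right nodes, so the scheme takes about $c(\Delta+\lambda)n$ measurements, and $c$ can be of order $\log(n/k)$. The factor $c$ comes from the requirement of expansion. A general real matrix has no underlying sparse graph, so one might expect a better design to remove this factor.

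Later work reduced the number of iterations in the same model [4] and obtained $\ell_1$ error guarantees from expanders [5]. Lower bounds are known for recovery with error controlled by the $\ell_2$ or $\ell_1$ norm of the tail [6]–[8]. For example, $\ell_1/\ell_1$ recovery needs $\Omega(k\log(n/k))$ measurements [7], and stronger bounds hold for approximation factors near one [8]. Sufficient conditions for support recovery with a tail bounded in $\ell_p$, $1\le p\le2$, appear in [9]. Entrywise adversarial noise on the measurements, rather than on the signal, is studied for group testing in [10].

These results do not decide whether the factor $c$ is needed. Norm guarantees must cover tails of every shape and large entries of every size, whereas a matrix for the two-level model may exploit both restrictions. We know of no earlier lower bound for this model that applies to all matrices.

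In this paper we show that the factor is almost entirely unavoidable for the tail, and avoidable for the spread. Fix $0<\alpha\le\lambda\le1/100$ and $0\le\Delta\le1/100$, and let $k=\lfloor\alpha n\rfloor$. Put

$$\kappa=\frac{\log(1/\alpha)}{\log(2\lambda/\alpha)}\ge1 .$$

This is the order of the left degree in the random construction of an expander with right degree about $1/\lambda$. For large $n$, the least number $m^*$ of measurements satisfies

$$\Omega\left(\Delta+\frac{\lambda\kappa}{\log^3(3\kappa)}\right)\le\frac{m^*}{n}\le O(\Delta+\lambda\kappa).\tag{1}$$

The lower bound is the main result. Its proof finds, inside an arbitrary matrix, a substitute for the parity checks of a sparse graph. We do not close the gap in (1) in general. For $\Delta\le\lambda\le\alpha\le1/100$ we do find the exact order, and at $\lambda=\alpha$ dense measurements save a factor $\log\kappa$ over the upper bound in (1).

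Section II sets up the problem, and Section III gives the construction. Section IV proves the lower bound. Section V treats the range $\lambda\le\alpha$.

## II. BACKGROUND AND PROBLEM FORMULATION

We use the model of [3], with the significant level scaled to one. A vector $x\in\mathbb R^n$ is *two-level* if at most $k$ entries have magnitude in $[1-\Delta,1+\Delta]$ and all others have magnitude at most $\lambda$. Its *pattern* $z\in\{0,\pm1\}^n$ records the signs of the significant entries and is zero elsewhere.

A real matrix $A$ is *identifying* if $Ax$ determines the pattern of every two-level $x$. Let $m^*$ be the least number of rows of an identifying matrix.

Throughout, $\alpha,\lambda\in(0,1/100]$ and $\Delta\in[0,1/100]$ are fixed, $k=\lfloor\alpha n\rfloor$, and $n$ is sufficiently large in terms of these parameters. Constants in $O,\Omega,\Theta$ are absolute, except in running times, which count unit-cost operations with the parameters fixed. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|z\|_0$ counts nonzero entries.

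Let $A$ be an identifying $m\times n$ matrix of rank $m$, and put $r=m/n$. Its columns $a_j$ are nonzero. By Lewis's theorem [11], after multiplying $A$ on the left by an invertible matrix we may assume

$$r\sum_{j=1}^n\frac{a_ja_j^T}{|a_j|}=I.\tag{2}$$

Taking traces gives $\sum_j|a_j|=n$. Hence there is a set $J$ of $\lceil n/2\rceil$ indices with

$$|a_j|\le2\quad(j\in J),\qquad \sum_{j\in J}a_ja_j^T\preceq\frac2rI.\tag{3}$$

Let $Z=A[-\lambda/2,\lambda/2]^n$, a symmetric convex set.

**Lemma 1 (Packing).** *Let $z\ne z'$ be patterns with $z_jz_j'\ge0$ for all $j$. Then $Az+Z$ and $Az'+Z$ are disjoint. Equivalently, no translate of $Z$ contains both $Az$ and $Az'$.*

*Proof:* Otherwise $z-z'+e\in\ker A$ for some $e$ with $\|e\|_\infty\le\lambda$. Define $(x_j,x_j')$ to be $(z_j,-e_j)$ if only $z_j$ is nonzero, $(e_j,z_j')$ if only $z_j'$ is nonzero, and $(e_j,0)$ if $z_j=z_j'$. Then $x$ and $x'$ are two-level, have different patterns, and satisfy $Ax=Ax'$. ∎

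## III. EXPANDER GRAPHS AND A TWO-STAGE ALGORITHM

### A. Expander Graphs

We identify a bipartite graph with its $0/1$ matrix. Left nodes are variables and right nodes are equations. A *unique neighbor* of a set of variables is an equation containing exactly one of them. The following construction is standard.

**Lemma 2 (Existence).** *Let $0<\beta\le\rho\le1/2$ and $c=\lceil8\log(4e/\beta)/\log(2\rho/\beta)\rceil$. For large $n$ there is a graph with $n$ variables, left degree $c$, right degrees at most $1/\rho$, and $O(c\rho n)$ equations, in which every set of $t\le\beta n$ variables has at least $3ct/4$ unique neighbors.*

*Proof:* Take $c$ groups of $q=\lceil16e\rho n\rceil$ equations, and join each variable to a random equation in each group. Expose the $ct$ edges of a $t$-set in turn. Each repeats an earlier endpoint with conditional probability at most $t/q$. So at least $ct/8$ repeats occur with probability at most $(8et/q)^{ct/8}$.

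The union bound over $t$-sets is at most
$$\left[\frac{en}{t}\left(\frac{t}{2\rho n}\right)^{c/8}\right]^t\le4^{-t},$$
because the bracket is nondecreasing in $t$ and is at most $1/4$ at $t=\beta n$. These bounds sum to less than one. Fewer than $ct/8$ repeats leave at least $3ct/4$ unique neighbors.

Finally, split each equation into pieces of degree at most $\lfloor1/\rho\rfloor$. This adds at most $2c\rho n$ equations and loses no unique neighbors. ∎

### B. The Algorithm

Given data $y$ and an estimate $\hat\zeta$, the *gaps* are the entries of $y-A\hat\zeta$.

**Algorithm 1** (Xu and Hassibi [3])**.** Set $\hat\zeta=0$. While some variable has the same nonzero gap in more than $c/2$ of its equations, add that gap to the variable.

This algorithm tolerates some wrong equations. The argument is the one used for Spielman's error-reduction codes [12].

**Lemma 3 (Wrong equations).** *Let $A$ be as in Lemma 2. Suppose that $y$ differs from $A\zeta$ in at most $ct$ places, where $t\ge0$ and $\frac43(\|\zeta\|_0+2t)\le\beta n-1$. Then Algorithm 1 stops in time $O(n)$ with $\|\zeta-\hat\zeta\|_0\le4t$.*

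*Proof:* The number of nonzero gaps starts at no more than $c(\|\zeta\|_0+t)$ and falls at every step. A step takes constant time if we maintain a list of eligible variables.

Let $q=\|\zeta-\hat\zeta\|_0$. While $q\le\beta n$, the incorrect variables have at least $3cq/4-ct$ unique neighbors with correct data, and all of these have nonzero gaps. Thus $q\le\frac43(\|\zeta\|_0+2t)\le\beta n-1$. Since $q$ changes by at most one per step, this bound holds throughout. At termination no variable has more than $c/2$ such neighbors. So $3cq/4-ct\le cq/2$, that is, $q\le4t$. ∎

Suppose $\alpha\le\lambda$. Let $A_1$ come from Lemma 2 with $(\beta,\rho)=(8\alpha,8\lambda)$. Let $A_2$ come from it with $\rho=4(\Delta+\lambda)$ and $\beta=\rho^2$. Their left degrees are $c_1=O(\kappa)$ and $c_2=O(1)$.

**Algorithm 2.**

1) Round $A_1x$ and $A_2x$ entrywise to integer vectors $y_1,y_2$.
2) Run Algorithm 1 on $(A_1,y_1)$, obtaining $\hat z$.
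3) Run Algorithm 1 on $(A_2,y_2-A_2\hat z)$, and add the result to $\hat z$.

**Theorem 1 (Validity of Algorithm 2).** *If $\alpha\le\lambda$, Algorithm 2 finds the pattern of every two-level signal in time $O(n)$ from $O((\Delta+\lambda\kappa)n)$ measurements.*

*Proof:* Let $z$ be the pattern. The tail contributes at most $1/8$ to an equation of $A_1$. So an equation with fewer than $1/(4\Delta)$ significant variables rounds to the corresponding entry of $A_1z$. There are at most $4\Delta kc_1$ other equations. Lemma 3 with $t=4\Delta k$ gives $\|z-\hat z\|_0\le16\Delta k$.

Every entry of $A_2(x-z)$ has magnitude at most $1/4$, so $y_2=A_2z$. For $A_2$ we have $\beta\ge64\Delta\alpha$. Hence Lemma 3 with $t=0$ recovers $z-\hat z$. ∎

*Remarks:* The graphs are obtained probabilistically. The analysis in [3] uses one graph, so its left degree multiplies both $\Delta$ and $\lambda$. For $\alpha=\lambda$ and $\Delta=\lambda\log(1/\lambda)$, one graph from Lemma 2 has left degree of order $\log(1/\lambda)/\log\log(1/\lambda)$. Theorem 1 removes this factor.

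## IV. LOWER BOUNDS FOR ARBITRARY MATRICES

### A. The Cost of the Spread

We first project a coordinate vector onto the kernel, as in [6], [8], but with the oblique projection given by (2).

**Lemma 4 (One entry).** *$m^*\ge(\Delta+\lambda)n/2$.*

*Proof:* Let $A$ be identifying, with $r<1$, and assume (2). Choose $i$ with $|a_i|$ smallest, and put $w_j=r\langle a_i,a_j\rangle/|a_j|$ and $t=w_i=r|a_i|\le r$. By (2), $Aw=a_i$. Also $|w_j|\le t$ and
$$\sum_jw_j^2\le\frac{r^2}{|a_i|}\sum_j\frac{\langle a_i,a_j\rangle^2}{|a_j|}=t.$$
Thus $v=(e_i-w)/(1-t)$ lies in $\ker A$ and has $v_i=1$. With $\gamma=r/(1-r)$, it satisfies $|v_j|\le\gamma$ for $j\ne i$ and $\sum_{j\ne i}v_j^2\le\gamma$.

If $\gamma\le\lambda$, then $v$ is two-level and is confused with zero. Hence $r>\lambda/(1+\lambda)$.

Suppose $(1-\Delta)\gamma\le2\Delta$, and put $v'=(1-\Delta)v$. Set $(x_i,x_i')=(1-\Delta,0)$. For $j\ne i$, set $(x_j,x_j')=(1+v_j'/2,\,1-v_j'/2)$ if $|v_j'|>2\lambda$, and $(v_j'/2,\,-v_j'/2)$ otherwise. The first case occurs at most $1/(4\lambda^2)\le k-1$ times. So $x,x'$ are two-level with different patterns, and $x-x'=v'\in\ker A$, a contradiction. Hence $r>2\Delta/(1+\Delta)$. The two bounds imply the lemma. ∎

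*Remark:* The bound $\Omega(\Delta n)$ holds for every fixed $\alpha,\lambda>0$, however small. At $\lambda=0$, in contrast, $2k$ Vandermonde measurements suffice.

### B. Local Intensities

We turn to the factor $\kappa$. For a sparse graph, one can select a random $\delta$-fraction of the equations and use only variables all of whose equations were selected. This costs about $c\log(1/\delta)$ of entropy per significant entry, and it confines the measurements to few dimensions. If enough entropy remains, two patterns collide. We will make such a selection for a general matrix, in small steps controlled by a potential, as in proofs of regularity lemmas.

Let $\alpha\le\lambda$, let $C_0$ be a sufficiently large absolute constant, and fix $K$ with

$$K\ge C_0,\qquad C_0K\log^2K\,\log(K\lambda/\alpha)\le\log(1/\alpha).\tag{4}$$

Suppose, for a contradiction, that an identifying matrix has at most $K\lambda n$ rows. By (4), $K\lambda<1$. Enlarging the row space, we may assume that the matrix has $m=\lfloor K\lambda n\rfloor$ independent rows and satisfies (2). Put
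$$\delta=K^{-801}\alpha/\lambda,\qquad p=\delta r,\qquad s=p|J|,$$
$$\eta=\frac1{40K\log K},\qquad\tau=K^{-4},\qquad\sigma_1=\sqrt\delta,\qquad\sigma_2=K^2 .$$
Then $p\le K^{-800}\alpha$, $\ \delta m/2\le s\le\delta m$, and $\eta\ge K^{-2}$. The exponents are not optimized.

**Definition 1 (Locality).** *Let $\omega$ be a list of at most $bn$ independent, finitely valued random variables. A vector depending on $\omega$ is $b$-local if its entries are bounded by $b$ and changing one variable changes it by at most $b$ in $\ell_1$ norm. A matrix is $b$-local if its operator norm is at most $b$ and such a change has trace norm at most $b$. We say* local *when $b$ is bounded in terms of $\alpha,\lambda,K$ alone.*

The following operations preserve locality. In each case the new $b$ depends only on the old $b$ and on $\alpha,\lambda,K$.

- Sums, products, fixed Lipschitz functions applied to the entries of vectors, and averaging over some of the variables.
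- The maps $\mu\mapsto\sum_{j\in J}\mu_ja_ja_j^T$ and $M\mapsto(a_j^TMa_j)_{j\in J}$. This follows from (3), which gives $\sum_{j\in J}|a_j^TMa_j|\le(2/r)\|M\|_{\rm tr}$.
- The map $M\mapsto(M+\sigma I)^{-1}$ for $M\succeq0$ and fixed $\sigma>0$, by the resolvent identity. This needs only the bound on changes of $M$.
- The map $M\mapsto\psi(M)$ for symmetric $M$ and a fixed smooth, compactly supported $\psi$. This follows from Fourier inversion and $\|e^{itM}-e^{itM'}\|_{\rm tr}\le|t|\,\|M-M'\|_{\rm tr}$.

An *intensity* is a local vector $(\mu_j)_{j\in J}$ with $\mu_j>0$ and $\mathbb E\mu_j=p$ for all $j$. Eventually entry $j$ will be significant with probability about $\mu_j(\omega)$. Locality will make the number of significant entries concentrate below $k$.

Write $\Pr_\mu$ and $\mathbb E_\mu$ for the law that gives the pair $(\omega,j)$ probability $\Pr(\omega)\mu_j(\omega)/s$. Any further variables are drawn independently. The *cost* of $\mu$ is
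$$H(\mu)=\mathbb E_\mu\log(\mu_j/p).$$

Fix a smooth, compactly supported $\psi:\mathbb R\to[0,1]$ that equals one on $[0,\eta/2]$ and zero on $[\eta,\infty)$. For an intensity $\mu$ and $i=1,2$, define
$$\Sigma=\sum_{j\in J}\mu_ja_ja_j^T,\qquad R_i=\sigma_i(\Sigma+\sigma_iI)^{-1},\qquad D_i=\delta^{-1}\mathbb E[R_i\Sigma],$$
$$W=(\tau I+D_2)^{-1},\qquad v_j=W^{1/2}R_2a_j,$$
$$\Gamma=\sum_{j\in J}\mu_jv_jv_j^T,\qquad B=\psi(\Gamma),\qquad u_j=Bv_j.$$
The matrices $D_i$ and $W$ are deterministic, and $\Sigma,R_i,\Gamma,B$ are local. Roughly, $v_j$ is the rescaled part of $a_j$ that has not yet been confined to few dimensions.

By (3), $\mathbb E\Sigma\preceq2\delta I$, so $0\preceq D_1\preceq D_2\preceq2I$. Using $R_2\Sigma R_2\preceq R_2\Sigma$ and $B\Gamma B\preceq\Gamma$, we get

$$|u_j|^2\le|v_j|^2\le4K^4\le K^5,\qquad\mathbb E\Gamma\preceq\delta I,\qquad\mathbb E_\mu v_jv_j^T,\ \mathbb E_\mu u_ju_j^T\preceq\frac2mI.\tag{5}$$

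The potential is
$$\Phi(\mu)=\frac1m\log\det(\tau I+D_1+D_2)\in[\log\tau,\log5].$$

**Lemma 5 (Decrease in $\Phi$).** *Let $\omega'$ be further independent variables. Let $T(\omega,\omega')$ be a local symmetric matrix with $0\preceq T\preceq I$ and $\mathbb E[T\mid\omega]\preceq K^{130}\delta I$. Suppose that*

$$\Pr\nolimits_\mu\big(\langle v_j,Tv_j\rangle\ge\eta/8\big)\ge K^{-110}\delta.\tag{6}$$

*Then there are an intensity $\mu^+(\omega,\omega')$ and a number $w\ge K^{-249}$ with*
$$H(\mu^+)\le H(\mu)+2w\log(1/\delta),\qquad\Phi(\mu^+)\le\Phi(\mu)-\eta w/128.$$

*Proof:* Let $\chi$ be zero below $\eta/16$, one above $\eta/8$, and linear in between. Put
$$\varphi_j=\chi(\langle v_j,Tv_j\rangle),\quad\bar\varphi_j=\mathbb E[\varphi_j\mid\omega],\quad f_j=\frac{\delta+\varphi_j}{\delta+\bar\varphi_j},\quad w=\mathbb E_\mu\frac{\bar\varphi_j}{\delta+\bar\varphi_j}.$$
The vector $f$ is local and $\mathbb E[f_j\mid\omega]=1$. So $\mu_j^+=\mu_jf_j$ is an intensity. Markov's inequality and (5) give $\bar\varphi_j\le16K^{137}\delta$, and then (6) gives $w\ge K^{-249}$.

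We begin with the cost. Since $f_j\le2/\delta$,
$$f_j\log f_j\le(f_j-1)_+\big(1+\log(2/\delta)\big)\le\frac{2\varphi_j\log(1/\delta)}{\delta+\bar\varphi_j}.$$
As $H(\mu^+)-H(\mu)=\mathbb E_\mu f_j\log f_j$, the first claim follows.

For the potential we complete a square. For $R=\sigma(\Sigma+\sigma I)^{-1}$ and any square matrix $G$,

$$G\Sigma G^T+\sigma(I-G)(I-G)^T=R\Sigma+(G-R)(\Sigma+\sigma I)(G-R)^T.\tag{7}$$

Mark the objects defined from $\mu^+$ by a plus sign. Applying (7) to $\Sigma^+$ with $G=R_i$, and averaging, gives $D_i^+\preceq D_i$. More generally, for any matrices $G_i(\omega,\omega')$,

$$\delta\operatorname{tr}(WD_i^+)\le\mathbb E\Big[\sum_j\mu_jf_j|W^{1/2}G_ia_j|^2+\sigma_i\|W^{1/2}(I-G_i)\|_F^2\Big].\tag{8}$$

For $G_i=R_i$ the right side equals $\delta\operatorname{tr}(WD_i)$. We compare this with the choice
$$G_i=R_i-W^{-1/2}TW^{1/2}Q_i,\qquad Q_1=R_1,\quad Q_2=R_2-R_1.$$

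Write $v=v_j$ and $v'=W^{1/2}R_1a_j$. Since $T^2\preceq T$,
$$|v'|^2-|v'-Tv'|^2\ge\langle v',Tv'\rangle,$$
$$|v|^2-|v-T(v-v')|^2\ge\langle v,Tv\rangle-\langle v',Tv'\rangle.$$
So the first terms of (8), summed over $i$, decrease by at least
$$s\,\mathbb E_\mu\big[f_j\langle v_j,Tv_j\rangle\big]\ge s\eta w/16\ge\delta m\eta w/32.$$

Next, $0\preceq Q_i\preceq I$. Expanding the Frobenius norm and averaging over $\omega'$ shows that the second term of (8) increases by at most $3\sigma_i\tau^{-1}K^{130}\delta\,\mathbb E\operatorname{tr}Q_i$. Here $\operatorname{tr}Q_1\le m$. Also $Q_2\preceq I-R_1\preceq\Sigma/\sigma_1$, so $\mathbb E\operatorname{tr}Q_2\le2\sqrt\delta\,m$. The total increase is at most $9K^{136}\delta^{3/2}m$. This is at most $\delta m\eta w/64$, because $\sqrt\delta\le K^{-400}$ and $\eta w\ge K^{-251}$.

Thus $X=D_1+D_2-D_1^+-D_2^+$ satisfies $X\succeq0$ and $\operatorname{tr}(WX)\ge m\eta w/64$. Since $(\tau I+D_1+D_2)^{-1}\succeq W/2$, concavity of $\log\det$ gives the second claim. ∎

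### C. The Selection Algorithm

We now specify $T$. Let $\mathcal V$ be the law of the vector obtained by drawing $(\omega,j)$ from $\Pr_\mu$ and choosing $v_j$ or $u_j$ with equal probability. Write $y\sim y'$ if $|\langle y,y'\rangle|\ge\eta$. For $y$ in the support of $\mathcal V$, and $y'$ drawn from $\mathcal V$, (5) gives

$$\Pr\nolimits_{y'}(y\sim y')\le K^9/m.\tag{9}$$

Put $M(y)=m\,\mathbb E_{y'}[\mathbf 1(y\sim y')\,y'y'^T]$. Let $\Pi(y)$ be the orthogonal projection onto the eigenvectors of $M(y)$ with eigenvalue above $K^{-120}$. These projections take the place of the equations of a graph. Since $\Pi(y)\preceq K^{120}M(y)$, (5) and (9) give

$$\operatorname{rank}\Pi(y)\le K^{134},\qquad\mathbb E_y\Pi(y)\preceq\frac{2K^{129}}mI.\tag{10}$$

Let $\omega'$ consist of an independent copy $\tilde\omega$ of $\omega$ and $\ell=\lceil\delta m\rceil$ independent samples $y^{(1)},\dots,y^{(\ell)}$ from $\mathcal V$. A tilde denotes evaluation at $\tilde\omega$. Define

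$$\Xi=\frac{\tilde\Gamma}{\eta}+\sum_{i=1}^\ell\Pi(y^{(i)}),\qquad T_0=I-(I+\Xi)^{-1},\qquad T=\frac{T_0+BT_0B}{2}.\tag{11}$$

By (10), changing one sample changes $\Xi$ by at most $2K^{134}$ in trace norm, so $T$ is local. Also $0\preceq T\preceq I$ and $\mathbb ET_0\preceq\mathbb E\Xi\preceq K^{130}\delta I$. Hence $\mathbb E[T\mid\omega]\preceq K^{130}\delta I$.

**Algorithm 3.**

1) Set $\mu_j=p$ for all $j\in J$.
2) Form $T$ by (11). If (6) fails, output $\mu$.
3) Otherwise replace $\mu$ by $\mu^+$ and $\omega$ by $(\omega,\omega')$, and return to 2).

**Lemma 6 (Termination).** *Algorithm 3 outputs an intensity with $H(\mu)+1\le\frac14\log(1/p)$.*

*Proof:* By Lemma 5, the numbers $w$ over all rounds sum to at most $128\eta^{-1}\log(5/\tau)=O(K\log^2K)$. Each is at least $K^{-249}$. So the number of rounds is bounded in terms of $K$, and the output is local.

The initial cost is zero, so the final cost is $O(K\log^2K\log(1/\delta))$. Now use $\log(1/\delta)\le801\log(K\lambda/\alpha)$, condition (4), and $p\le\alpha$. ∎

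From now on $\mu$ is this output. The function $t/(1+t)$ is operator monotone, so $2T\succeq T_0\succeq\tilde\Gamma(\tilde\Gamma+\eta I)^{-1}$. The failure of (6) therefore gives

$$\Pr\nolimits_\mu\big(\langle v_j,\tilde\Gamma(\tilde\Gamma+\eta I)^{-1}v_j\rangle\ge\eta/4\big)<K^{-110}\delta.\tag{12}$$

The next lemma uses the principle that many large eigenvalues force small dense subgraphs; compare [13].

**Lemma 7 (Few large inner products).** *For independent $y,y'$ with law $\mathcal V$, we have $\Pr(y\sim y')\le K^{-20}/m$.*

*Proof:* Suppose not. On $L^2(\mathcal V)$, let $\mathsf G$ have kernel $\langle y,y'\rangle$, and let $\mathsf S$ have kernel $\mathbf 1(y\sim y')\operatorname{sign}\langle y,y'\rangle$. By (5), $\mathsf G$ has at most $m$ nonzero eigenvalues, all in $[0,2/m]$. Hölder's inequality for Schatten norms gives
$$K^{-22}/m\le\operatorname{tr}(\mathsf{SG})\le2m^{-1/4}(\operatorname{tr}\mathsf S^4)^{1/4}.$$
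So independent samples $y_0,y_1,y_2,y_3$ form a cycle $y_0\sim y_1\sim y_2\sim y_3\sim y_0$ with probability at least $\operatorname{tr}\mathsf S^4\ge K^{-89}/m^3$.

Write $\Pi_i=\Pi(y_i)$. Then
$$\langle y_1,y_2\rangle=\langle\Pi_0y_1,\Pi_3y_2\rangle+\langle(I-\Pi_0)y_1,y_2\rangle+\langle\Pi_0y_1,(I-\Pi_3)y_2\rangle.$$
Let $\mathcal P$ be the event $y_1\sim y_0\sim y_3\sim y_2$. Integrating first over $y_1$, by the definition of $\Pi_0$, and then using (9) twice, we get
$$\mathbb E\big[\mathbf 1_{\mathcal P}\langle(I-\Pi_0)y_1,y_2\rangle^2\big]\le\frac{K^{-120}K^5}{m}\Big(\frac{K^9}m\Big)^2=\frac{K^{-97}}{m^3}.$$
The last term obeys the same bound, by integrating first over $y_2$. Hence the probability that $\mathcal P$ holds and either of these two terms exceeds $\eta/4$ in magnitude is at most $32K^{-93}/m^3$.

It follows that, with probability at least $K^{-89}/(2m^3)$, we have a cycle with $|\Pi_0y_1|\,|\Pi_3y_2|\ge\eta/2$. By symmetry, with probability at least $K^{-89}/(4m^3)$ we have a cycle with $|\Pi_0y_1|^2\ge\eta/2$. Given $y_0,y_1$, a cycle has probability at most $(K^9/m)^2$. So the function
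$$\pi(y)=\Pr\nolimits_{y_0}\big(|\Pi(y_0)y|^2\ge\eta/2\big)$$
has mean at least $K^{-108}/m$ under $\mathcal V$.

By (10) and Markov's inequality, $\pi(y)\le4K^{136}/m\le1/\ell$. Therefore some sample in (11) satisfies $|\Pi(y^{(i)})y|^2\ge\eta/2$ with probability at least $\ell\pi(y)/2$. Operator monotonicity gives $T_0\succeq\Pi(y^{(i)})/2$ for every $i$. Averaging over $y$,
$$\Pr\big(\langle y,T_0y\rangle\ge\eta/4\big)\ge K^{-108}\delta/2.$$
Since $2\langle v_j,Tv_j\rangle=\langle v_j,T_0v_j\rangle+\langle u_j,T_0u_j\rangle$, this implies (6), a contradiction. ∎

### D. The Main Lower Bound

Draw $\omega$ and independent uniform signs $\varepsilon_j$. Given these, independently set $z_j=\varepsilon_j$ with probability $\min(\mu_j,\sqrt p)$ for $j\in J$. All other entries of $z$ are zero. Given $\omega$ alone, the $z_j$ are independent and symmetric, with variances at most $\mu_j$.

**Lemma 8 (Decomposition).** *There are a subspace $U(\omega)$ and a decomposition $Az=y_U+y_Z+h$, with $y_U\in U(\omega)$ and $y_Z\in Z/2$, such that*
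$$\mathbb E\dim U=O(s/\eta),\qquad\mathbb E|y_U|^2=O(s),\qquad\mathbb E|h|^2=O(s/K^4).$$

*Proof:* Put $Y=Az$ and $\xi=W^{1/2}R_2Y=\sum_jz_jv_j$. Then $\mathbb E|Y|^2\le4s$ and $\mathbb E|\xi|^2\le2s$. Since $W^{-1/2}=(\tau I+D_2)W^{1/2}$,

$$Y=(I-R_2)Y+W^{-1/2}(I-B)\xi+\tau W^{1/2}B\xi+D_2W^{1/2}B\xi.\tag{13}$$

Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $1$, and by the images under $W^{-1/2}$ of the eigenvectors of $\Gamma$ with eigenvalue above $\eta/2$. Then $\dim U\le\operatorname{tr}\Sigma+2\operatorname{tr}\Gamma/\eta$, which has mean $O(s/\eta)$.

Let $y_U$ be the second term of (13) plus the component of the first term along those eigenvectors of $\Sigma$. It lies in $U$, and $|y_U|\le|Y|+\sqrt3|\xi|$. The rest of the first term has norm at most $|Y|/K^2$, and the third term has norm at most $|\xi|/K^2$. Put both into $h$.

With an independent copy $\tilde\omega$, the fourth term equals
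$$\delta^{-1}\,\mathbb E_{\tilde\omega}\sum_{l\in J}\tilde\mu_lX_l\,a_l,\qquad X_l=\langle\tilde v_l,B\xi\rangle=\sum_jz_j\langle\tilde v_l,u_j\rangle.$$
Define $y_Z$ by clipping each $X_l$ in this expression to $[-\theta,\theta]$, where $\theta=1/(4K)$. The coefficient of $a_l$ then has magnitude at most $p\theta/\delta=r/(4K)\le\lambda/4$. So $y_Z\in Z/2$.

By Cauchy–Schwarz and $\mathbb E\Sigma\preceq2\delta I$, the clipping error has squared norm at most
$$\frac2\delta\,\mathbb E_{\tilde\omega}\sum_l\tilde\mu_l(|X_l|-\theta)_+^2 .$$
We put this error into $h$ as well. It remains to show that

$$\mathbb E(|X_l|-\theta)_+^2=O(\delta K^{-10}),\tag{14}$$

where $(\tilde\omega,l)$ now has law $\Pr_\mu$ and is independent of $(\omega,z)$.

Given $\omega,\tilde\omega,l$, the variance of $X_l$ is at most $V=\langle\tilde v_l,B\Gamma B\tilde v_l\rangle$. By (5), $\mathbb EV\le2\delta$. Since $B\Gamma B\preceq\eta I$, we always have $V\le K^5$. Moreover $B\Gamma B\preceq2\eta\Gamma(\Gamma+\eta I)^{-1}$. So (12), with the two copies exchanged, gives $V\le\eta^2/2$ outside an event of probability $K^{-110}\delta$. That event contributes at most $K^{-105}\delta$ to (14).

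Split $X_l=X'+X''$, where $X''$ collects the terms with $|\langle\tilde v_l,u_j\rangle|\ge\eta$. By (5) and Lemma 7,
$$\mathbb E(X'')^2\le sK^{10}\cdot4K^{-20}/m\le4\delta K^{-10}.$$

Now condition on $\omega,\tilde\omega,l$ with $V\le\eta^2/2$. The terms of $X'$ are independent, symmetric, and bounded by $\eta$. Since $\cosh t\le1+t^2$ for $|t|\le1$,
$$\mathbb E\cosh(X'/\eta)\le e^{V/\eta^2}\le1+2V/\eta^2 .$$
For $a,b\ge0$ we have $\sinh((a+b)/2)\ge e^{a/2}b/2$. This gives $(|t|-a)_+^2\le2e^{-a}(\cosh t-1)$ for all real $t$. Taking $a=\theta/\eta=10\log K$, we obtain
$$\mathbb E(|X'|-\theta)_+^2\le4K^{-10}V.$$
Finally, $(|X_l|-\theta)_+\le(|X'|-\theta)_+ +|X''|$, so (14) follows. ∎

The last ingredient is an elementary covering estimate, of the kind used for zonoids in [14].

**Lemma 9 (Covering).** *If $N\ge16K^2\varrho^2$ is an integer, a Euclidean ball of radius $\varrho$ is covered by $\binom{2n+N}{N}$ translates of $Z/2$.*

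*Proof:* Let $|y|\le\varrho$ and $\theta=1/(4K)$. While $|\langle y,a_j\rangle|>\theta|a_j|$ for some $j$, subtract $\pm\theta a_j/|a_j|$ with the matching sign. Each step lowers $|y|^2$ by more than $\theta^2$, so there are at most $N$ steps. The total subtracted has at most $\binom{2n+N}N$ possible values. By (2), the remainder is a combination of the $a_j$ with coefficients of magnitude at most $r\theta\le\lambda/4$. ∎

These lemmas give our main result.

**Theorem 2 (Lower bound for all matrices).** *Fix $0<\alpha\le\lambda\le1/100$ and $0\le\Delta\le1/100$, and let $k=\lfloor\alpha n\rfloor$. If $K$ satisfies (4), then $m^*>K\lambda n$ for all sufficiently large $n$. Consequently, for all sufficiently large $n$,*
$$m^*=\Omega\left(\Big(\Delta+\frac{\lambda\kappa}{\log^3(3\kappa)}\Big)n\right).$$

*Proof:* We complete the contradiction begun in Section IV-B.

We first control the size of $z$. Since $t\log t\ge-1$, we have $\mathbb E_\mu(\log(\mu_j/p))_+\le H(\mu)+1$. Lemma 6 and Markov's inequality give $\Pr_\mu(\mu_j>\sqrt p)\le1/2$. Hence $s/2\le\mathbb E\|z\|_0\le s$.

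The intensity is $b$-local with $b$ independent of $n$. By the Efron–Stein inequality [15], $\sum_j\min(\mu_j,\sqrt p)$ has variance at most $b^3n$. So $\|z\|_0$ has variance at most $s+b^3n$. As $s$ grows linearly with $n$, with probability tending to one,

$$s/4\le\|z\|_0\le2s\le k.\tag{15}$$

By Lemma 8 there is an absolute constant $C$ such that, with probability at least $3/4$,

$$\dim U\le Cs/\eta,\qquad|y_U|^2\le Cs,\qquad|h|^2\le Cs/K^4.\tag{16}$$

Fix $\omega$ and the signs $\varepsilon$ so that (15) and (16) both hold with conditional probability at least $1/2$. Each pattern satisfying (15) has conditional probability at most $p^{s/8}$. So at least $\frac12p^{-s/8}$ patterns satisfy both conditions. Their signs agree, so Lemma 1 applies to every pair of them.

The ball of radius $\sqrt{Cs}$ in $U$ is covered by $(3K^2)^{\dim U}$ balls of radius $\sqrt{Cs}/K^2$. Doubling these radii accounts for $h$. Apply Lemma 9 to each enlarged ball with $N=\lceil64Cs/K^2\rceil$, and then add $y_Z\in Z/2$. All our vectors $Az$ lie in at most $(3K^2)^{\dim U}\binom{2n+N}N$ translates of $Z$, and each translate accounts for at most one pattern.

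Take logarithms, divide by $s$, and use $n\le2s/p$. This gives
$$\tfrac18\log(1/p)\le O(K\log^2K)+O\big(K^{-2}\log(K/p)\big).$$
But (4) gives $\log(1/p)\ge C_0K\log^2K$. For large $C_0$ this is a contradiction, which proves the first claim.

For the second claim take $K=\kappa/(3C_0\log^3(3\kappa))$. If $K<C_0$, Lemma 4 already gives the bound. Otherwise $\log(K\lambda/\alpha)\le3\log K\log(2\lambda/\alpha)$ and $3C_0K\log^3K\le\kappa$, so (4) holds. Combining $m^*>K\lambda n$ with Lemma 4 finishes the proof. ∎

*Remarks:* We do not estimate how large $n$ must be. The proof uses only the absence of zero columns and Lemma 1, so it also has a geometric reading. Under (4), and for large $n$, every subspace of codimension at most $K\lambda n$ passes within $\ell_\infty$ distance $\lambda$ of a nonzero $\{0,\pm1\}$ vector with at most $2k$ nonzero entries.

## V. DENSE MEASUREMENTS AND SMALL TAILS

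When $\Delta\le\lambda\le\alpha$, a volume argument gives the exact order. We use Ball's inequality [16]: if unit vectors $\hat a_j\in\mathbb R^m$ and weights $\gamma_j>0$ satisfy $\sum_j\gamma_j\hat a_j\hat a_j^T=I$, then the zonotope $\sum_j\gamma_j[-\hat a_j,\hat a_j]$ has volume at least $2^m$.

**Theorem 3 (Exact order).** *Fix $0\le\Delta\le\lambda\le\alpha\le1/100$ with $\lambda>0$. Put $L=\log(1/\alpha)$ and $F=\alpha L/\lambda$. For $k=\lfloor\alpha n\rfloor$ and all sufficiently large $n$,*
$$m^*=\Theta\left(\frac{\alpha nL}{\log F}\right).$$

*Proof:* For the lower bound we may assume $r\le\alpha L$, since $\log F>1$. A random $k$-subset of $J$ with random signs has $\mathbb E|Az|^2\le4k$. So for some fixed choice of signs, at least $\frac12\binom{|J|}k\ge\frac12(2\alpha)^{-k}$ patterns satisfy $|Az|^2\le8k$. Their sets $Az+Z$ are disjoint by Lemma 1.

By (2) and Ball's inequality with $\gamma_j=r|a_j|$, the volume of $Z$ is at least $(\lambda/r)^m$. By Cauchy–Schwarz, $Z$ lies in the ball of radius $\lambda\sqrt m/(2r)$. The unit ball has volume at most $(2\pi e/m)^{m/2}$. Comparing volumes,
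$$\tfrac12(2\alpha)^{-k}\le\left[\sqrt{2\pi e}\left(\frac12+\frac{\sqrt{8\alpha r}}{\lambda}\right)\right]^m\le(10F)^m .$$
This proves the lower bound.

For the upper bound we stack two matrices. The first, $A_1$, comes from Lemma 2 with $\rho=4\lambda$ and $\beta=\lambda/\sqrt F$. Since $\log(1/\beta)\le L+\frac32\log F$, it has $O(\lambda n(1+L/\log F))=O(\alpha nL/\log F)$ rows.

The second, $G$, has independent standard Gaussian entries and $q=\lceil C\alpha nL/\log F\rceil$ rows, where $C$ is a large absolute constant. If $q\ge n$, we use the identity matrix instead. Otherwise $\|G\|\le3\sqrt n$ with probability tending to one.

Suppose that two signals have equal measurements, and let $\zeta\ne0$ be the difference of their patterns. Then $\zeta$ has the same measurements as a vector with entries bounded by $2\lambda$. So $A_1\zeta$ is an integer vector with entries bounded by $1/2$, and it vanishes. By the unique-neighbor property, $\|\zeta\|_0>\beta n$. Also $|G\zeta|\le6\lambda n$.

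For a fixed integer vector $\zeta$ with $\|\zeta\|_0>\beta n$, the bound $\Pr(\chi_q^2\le t)\le(et/q)^{q/2}$ gives
$$\Pr(|G\zeta|\le6\lambda n)\le\left(\frac{36e\log F}{C\sqrt F}\right)^{q/2}\le F^{-q/8}\le e^{-C\alpha nL/8}.$$
There are $e^{O(\alpha nL)}$ pairs of patterns. For large $C$, the union bound shows that some $G$ makes the stacked matrix identifying. ∎

*Remarks:* At $\lambda=\alpha$ we have $\kappa=\log_2(1/\alpha)$, so $m^*=\Theta(\lambda n\kappa/\log\kappa)$ for $\Delta\le\lambda$. Thus the exponent $3$ in Theorem 2 cannot be replaced by a number below $1$. We claim no efficient decoder for the Gaussian construction.

## VI. CONCLUSIONS

We have bounded how far the two-level guarantee of Xu and Hassibi can be improved at linear sparsity. For fixed $\alpha\le\lambda\le1/100$, $\Delta\le1/100$, and large $n$, a second expander removes the degree factor from the cost of the spread. After that, no matrix and no decoder can save more than a factor $O(\log^3(3\kappa))$. A saving of order $\log\kappa$ is possible, and optimal, when $\Delta\le\lambda=\alpha$.

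Three questions remain: the exact power of $\log\kappa$ when $\alpha<\lambda$, the order of $m^*$ when $\lambda<\min(\alpha,\Delta)$, and whether Theorem 3 can be attained with linear-time recovery.
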